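# Universal Formulas for Safe Control and the Avoidance of Infeasible States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal formula turns the coefficients of $N$ affine inequalities in $m$ inputs into an input that satisfies them. It is defined only where the inequalities are strictly feasible, and we ask whether the closed loop stays there. We consider smooth inequalities of control Lyapunov and control barrier type with $N\le m$. To each infeasible state at which the constraint normals lose rank by exactly one we attach a matrix, and we call the state avoidable if this matrix is not symmetric positive semidefinite. We construct one smooth formula, using no derivatives of the coefficients, such that for every system almost no solution converges to an avoidable state in finite time. If all infeasible safe states other than the origin are avoidable, with invertible matrices, and the Lyapunov function is proper, it steers almost every safe state safely to the origin. For $N<m$, no continuous semialgebraic formula has this avoidance property, and neither does any finite neural network with standard activations and a projection layer. Conversely, for involutive input distributions and strictly positive infeasibility certificates, a positive definite matrix traps every controller.

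**Keywords:** universal formula, control Lyapunov function, control barrier function, recursive feasibility

## 1. Introduction

Control Lyapunov functions (CLFs) and control barrier functions (CBFs) express stability and safety as affine inequalities in the input. In the presence of obstacles or nonholonomic dynamics, these inequalities usually have no common solution at some states. If there are at least as many inputs as inequalities, such states typically form a set of measure zero, and it is tempting to ignore them. But the admissible inputs can blow up near that set and pull an open set of solutions into it in finite time. This paper studies whether a universal formula can prevent this without knowing the system.

### 1.1 Literature Review

Sontag's formula [2] handles one inequality. Mestres, Cortés and Sontag [1] extend it to any number of inequalities by minimizing a strictly convex function, and they approximate the minimizer with a neural network. Other designs use quadratic programs [3], weighted centroids [4, 5], or blends of single-input formulas [6]. Their guarantees that all inequalities hold assume compatibility throughout the region of interest. For instance, [1, Proposition 3.6] requires feasibility on a whole punctured sublevel set of the CLF. In the obstacle example of [1], the infeasible set is shown to have measure zero, but it is not shown that solutions miss it.

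Feasibility can be preserved by adding constraints designed for the particular system [7]. Related work analyzes the undesired equilibria of relaxed quadratic programs [8, 9] and the unboundedness of minimum-norm controllers [10]. For driftless systems, Motta and Rampazzo [11] show that Lie brackets can replace the CLF inequality where it fails, and time-varying or discontinuous stabilizers are given in [12, 13]. These designs use the brackets or the structure of the system, which a universal formula does not see.

We borrow several ideas. Our condition is the negation of the Goh and generalized Legendre conditions [14, Chapter 20]. The contrast between algebraic and oscillating controllers goes back to Nussbaum [15], and searching through a dense set of gains to Mårtensson [16]. Their controllers are dynamic, whereas ours is static. Deducing almost-everywhere behavior from positive divergence follows Rantzer [17].

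#### Statement of Contributions

All results concern smooth data, $N\le m$, and infeasible states where the normals have rank $N-1$.

Our first contribution is negative. Some infeasible states trap every controller (Proposition 3.1), but the formula of [1] also falls into states that are avoidable (Proposition 3.3). For $N<m$, so does every continuous formula definable in an o-minimal structure (Theorem 3.4).

Our second and main contribution is a smooth formula that, for all systems at once and almost every initial condition, does not converge to an avoidable state in finite time (Theorem 4.1). Under a nondegeneracy condition, it gives almost global safe convergence with incompatible CLFs and CBFs (Corollary 4.6). We know of no earlier universal formula with such a guarantee.

#### Notation

Smooth means $C^\infty$, and null means of Lebesgue measure zero. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. We write $\operatorname{adj}$ for the adjugate and $\sigma(B)$ for the $N$th singular value of $B\in\mathbb R^{N\times m}$. The open convex cone of $m\times m$ matrices $K$ with $K+K^\top$ positive definite is denoted by $\mathcal Q$. The positive constants $C$ and $\nu$ may change from line to line.

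## 2. Problem Statement

Consider, on an open set $\mathcal X\subset\mathbb R^n$, the system and constraints
$$\dot x=f(x)+g(x)u,\qquad a_i(x)+b_i(x)^\top u<0,\quad i=1,\dots,N,\tag{1}$$
with $u\in\mathbb R^m$.

**Assumption 1** *(Tasks).* We have $N\le m$ and $b_i=g^\top\nabla\varphi_i$ for some functions $\varphi_i$. The maps $f,g,a_i,\varphi_i$ are smooth.

We call such data a *task*. The CLF inequality $\dot V+W<0$ corresponds to $\varphi_i=V$ and $a_i=\nabla V^\top f+W$. The CBF inequality $\dot h+\alpha(h)>0$ corresponds to $\varphi_i=-h$ and $a_i=-\nabla h^\top f-\alpha(h)$.

Let $\mathcal P$ be the open set of pairs $p=(A,B)\in\mathbb R^N\times\mathbb R^{N\times m}$ for which $A+Bk<0$ has a solution $k$. The *slack* of an input $k$ is $s=-(A+Bk)$. A *universal formula* is a map $k:\mathcal P\to\mathbb R^m$ with positive slack. The formula $k^*$ of [1] minimizes
$$J_p(k)=-\sum_{i=1}^N\frac{\|B_i\|^2+\|k\|^2}{2(A_i+B_i^\top k)}$$
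over inputs with positive slack, where the $B_i^\top$ are the rows of $B$. The function $J_p$ is strictly convex and $k^*$ is smooth [1, Proposition 3.1 and Lemma 3.2]. By its definition, $k^*$ is semialgebraic. The equation $\nabla J_p=0$ shows that $k^*(p)\in\operatorname{range}B^\top$.

A task defines $p(x)=(a(x),B(x))$, where $B(x)$ has rows $b_i(x)^\top$, and the open set $\mathcal F=\{x:p(x)\in\mathcal P\}$. We call states outside $\mathcal F$ *infeasible*. A closed-loop solution is a maximal solution $x:[0,T)\to\mathcal F$ of (1) with $u=k(p(x))$. It *loses feasibility* if $T<\infty$ and it stays in a compact subset of $\mathcal X$. Its limit points as $t\to T$ then form a nonempty compact set $\Omega$ of infeasible states.

By Motzkin's theorem of the alternative, $\bar x$ is infeasible if and only if there is a certificate $\lambda$ with
$$\lambda\ge0,\qquad \mathbf 1^\top\lambda=1,\qquad B(\bar x)^\top\lambda=0,\qquad \lambda^\top a(\bar x)\ge0 .$$
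An infeasible state is *simple* if $\operatorname{rank}B(\bar x)=N-1$, in which case $\lambda$ is unique. Let the columns of $Z$ be an orthonormal basis of $\ker B(\bar x)$, and set
$$M=Z^\top\Big(\sum_i\lambda_iDb_i(\bar x)\Big)g(\bar x)Z .$$
A simple state is *avoidable* if $M$ is not symmetric positive semidefinite, and *regular* if $M$ is invertible. Neither property depends on the basis. The entries of $M$ are second Lie derivatives of $\sum_i\lambda_i\varphi_i$, so its skew part comes from Lie brackets of the input fields.

**Problem 1.** Find a smooth universal formula such that, for every task, only a null set of initial conditions leads to an avoidable state in finite time.

The difficulty is that $M$ cannot be computed from $p(x)$.

We will use the following objects near a simple state $\bar x$. Relabel so that $\lambda_N>0$. Then $b_1,\dots,b_{N-1}$ are independent near $\bar x$. Extend $Z$ to a smooth orthonormal frame $Z(x)$ of their orthogonal complement and, keeping $\lambda$ fixed, put
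$$z(x)=Z(x)^\top\sum_i\lambda_ib_i(x)=\lambda_NZ(x)^\top b_N(x).$$
The determinant of $BB^\top$ is $\|z\|^2/\lambda_N^2$ times the Gram determinant of $b_1,\dots,b_{N-1}$. Hence $B$ loses rank exactly where $z=0$, and
$$\|z\|\le C\sigma(B),\qquad Dz(\bar x)=Z^\top\sum_i\lambda_iDb_i(\bar x),\qquad (Dz\,gZ)(\bar x)=M.\tag{2}$$

## 3. Obstructions to Maintaining Feasibility

We first show that positive definite matrices have to be excluded from Problem 1.

**Proposition 3.1** *(Traps).* Let $\bar x$ be simple, with $\lambda>0$, $\lambda^\top a(\bar x)>0$ and $M$ symmetric positive definite. Suppose that near $\bar x$ the columns of $g$ are independent and span an involutive distribution. Then no solution of (1) that starts close enough to $\bar x$ and satisfies the constraints exists for all $t\ge0$.

*Proof.* By the Frobenius theorem there are local coordinates $(y,\zeta,\xi)$, centered at $\bar x$, in which $\operatorname{range}g=\ker d\xi$ and $y_i=\varphi_i-\varphi_i(\bar x)$ for $i<N$. Let $H=\sum_i\lambda_i\varphi_i$. At $\bar x$, its derivatives in $y$ and $\zeta$ vanish, and its Hessian in $\zeta$ is congruent to $M$. So $H$ has a nondegenerate local minimum in $\zeta$ at a smooth point $\zeta^*(y,\xi)$, with value $\psi(y,\xi)$.

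The function $G=H-\psi$ satisfies $\|\zeta-\zeta^*\|^2\le CG$ and $\nabla G(\bar x)=0$. Moreover $g^\top\nabla G=B^\top\tilde\lambda$, where $\tilde\lambda=\lambda-(\partial_y\psi,0)$ equals $\lambda$ at $\bar x$. On a small neighborhood $U$ of $\bar x$, an input with slack $s\ge0$ therefore gives
$$\dot G=\nabla G^\top f-\tilde\lambda^\top(a+s)\le-\delta(1+\|s\|),\qquad \|\dot y\|+\|\dot\xi\|\le C(1+\|s\|),$$
for some $\delta>0$. While the solution is in $U$, the elapsed time, the variation of $(y,\xi)$ and $\|\zeta-\zeta^*\|^2$ are thus all at most $CG(x(0))$. If $x(0)$ is close to $\bar x$, the solution never leaves $U$, and so its lifetime is finite. ∎

The next computation is used both for $k^*$ and for the new formula. For a matrix $K$ and a vector $s>0$, define the polynomial expressions
$$\Delta_K=\det(BKB^\top),\qquad Y_K^s=-KB^\top\operatorname{adj}(BKB^\top)(A+s).$$
They satisfy $BY^s_K=-\Delta_K(A+s)$.

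**Lemma 3.2** *(Linearization).* Let $K\in\mathcal Q$. If $B$ has rank $N$, then $\Delta_K>0$. Otherwise $\Delta_K=0$ and $Y_K^s=0$. If $\bar x$ is simple and $s(x)>0$ is smooth near $\bar x$, then for some $\gamma>0$ the derivatives with respect to $x$ at $\bar x$ are
$$D\Delta_K=0,\qquad DY_K^s=-\gamma Z(Z^\top K^{-1}Z)^{-1}Dz .$$

*Proof.* The matrix $S=BKB^\top$ has positive semidefinite symmetric part, so its principal minors are nonnegative. Since $\mu^\top S\mu=0$ only if $B^\top\mu=0$, we have $\ker S=\ker S^\top=\ker B^\top$. When $S$ is singular, the columns of $\operatorname{adj}S$ lie in this kernel. This proves the first two claims. Also $D\Delta_K(\bar x)=0$, because $\bar x$ minimizes $\Delta_K$.

At $\bar x$ we have $\operatorname{adj}S=\kappa\lambda\lambda^\top$ with $\kappa>0$. Hence $\mu=\operatorname{adj}(S)(a+s)$ equals $\gamma\lambda$ there, with $\gamma=\kappa\lambda^\top(a+s)>0$. Differentiating $BY^s_K=-\Delta_K(a+s)$ gives $B\,DY^s_K=0$, so $DY^s_K=ZE$ for some matrix $E$. Differentiating $K^{-1}Y^s_K=-B^\top\mu$ and multiplying by $Z^\top$ gives $Z^\top K^{-1}ZE=-\gamma Dz$, by (2). Finally, $Z^\top K^{-1}Z$ is invertible because $K^{-1}\in\mathcal Q$. ∎

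**Proposition 3.3** *(Behavior of $k^*$).* Let $\bar x$ be simple, with $\lambda>0$ and $\lambda^\top a(\bar x)>0$, and close the loop with $k^*$.

1. If all eigenvalues of $M$ have positive real part, every solution starting in $\mathcal F$ near $\bar x$ converges to an infeasible state in finite time.
2. If some eigenvalue has negative real part, only a null set of initial conditions leads to infeasible states near $\bar x$.

*Proof.* Near $\bar p=p(\bar x)$, every $p$ with $\Delta_I=0$ has a certificate close to $\lambda$. So $p\in\mathcal P$ if and only if $\Delta_I>0$. Since $k^*\in\operatorname{range}B^\top$, we have $k^*=Y_I^s/\Delta_I$, where $s>0$ minimizes
$$\Delta_IJ_p(Y_I^s/\Delta_I)=\sum_i\frac{\Delta_I\|B_i\|^2+(A+s)^\top\operatorname{adj}(BB^\top)(A+s)}{2s_i}.$$
The right side is smooth for all $p$ and all $s>0$. At $\bar p$ it equals $\frac\kappa2\sum_i\ell^2/s_i$ with $\ell=\lambda^\top(A+s)$, which blows up at the boundary of the orthant and at infinity. Its second derivative in a direction $v$ is
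$$\kappa\sum_i(\lambda^\top v-\ell v_i/s_i)^2/s_i .$$
This vanishes only if $v=ts$ with $t\ell=t\lambda^\top s$, which forces $t=0$. There is thus a nondegenerate critical point, and it continues to a smooth function $s(p)$ near $\bar p$. By strict convexity, $s(p)$ is the slack of $k^*(p)$ when $p\in\mathcal P$.

In the time $d\tau=dt/\Delta_I$, the closed loop follows $X=\Delta_If+gY_I^{s(p)}$. This field is smooth near $\bar x$ and vanishes on $\{z=0\}$. By Lemma 3.2, $DX(\bar x)=-\gamma gZ\,Dz$, which has the same nonzero eigenvalues as $-\gamma M$.

In case 1, $z$ is a submersion at $\bar x$. Hence $\|X\|\le C\|z\|$ and $dz/d\tau=-\gamma Mz+O(\|x-\bar x\|\|z\|)$. For nearby initial conditions, $z$ decays exponentially, $x$ converges, and $T=\int_0^\infty\Delta_I\,d\tau<\infty$.

In case 2, the center-stable manifold theorem [18, Theorem III.7] places all points whose forward orbits stay near $\bar x$ in a $C^1$ submanifold of positive codimension. Its preimages under the closed-loop flow at rational times form a null set. ∎

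A nonsymmetric $M$ can satisfy case 1, so $k^*$ can fall into avoidable states. The next result shows that a large class of formulas shares this defect. Recall that, in an o-minimal expansion of the real field, every definable subset of $\mathbb R$ is a finite union of points and intervals.

**Theorem 3.4** *(Definable formulas fail).* Let $N<m$. Let $k:\mathcal P\to\mathbb R^m$ be continuous, have nonnegative slack, and be definable in an o-minimal expansion of the real field. Then there is a polynomial task with $N$ CBF inequalities such that:

1. every infeasible state is avoidable, and also regular if $m=N+1$;
2. from a nonempty open set of initial conditions, every closed-loop solution converges to an infeasible state in finite time.

*Proof.* Take $x=(z,y)\in\mathbb R^2\times\mathbb R^N$ and write $v=(u_1,u_2)$. Set $a_i=0$ and $b_i=e_{i+2}$ for $i<N$, and set $a_N=1$ and $b_N=(z,0)-\sum_{i<N}b_i$. For a matrix $L$ chosen below, let
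$$\dot z=Lv,\qquad \dot y_i=-y_i+a_i+b_i^\top u .$$
The constraints are the CBF inequalities for $h_i=-y_i$ and $\alpha(r)=r$. The infeasible states are those with $z=0$. They are simple, with $M=\operatorname{diag}(L,0)/N$, and the zero block is absent if $m=N+1$. So claim 1 holds whenever $L$ is invertible and nonsymmetric.

The formula determines a feedback $v(z)$ that does not depend on $L$. Adding the constraints gives
$$z^\top v=-(1+\mathbf 1^\top s)\le-1 .$$
In particular $v_1<0$ on the ray $z=(r,0)$, $r>0$. By definability, there are $\beta\in\{0,1\}$, $\epsilon\in\{-1,1\}$ and $r_0>0$ such that $\epsilon(\beta v_1+v_2)>0$ on this ray for $r<r_0$. Choose
$$L=\begin{pmatrix}3&\beta-\epsilon\\ \beta&1\end{pmatrix},\qquad P(z)=z_1^2+(\epsilon-2\beta)z_1z_2+3z_2^2 .$$
Then $L$ is nonsymmetric, $\det L\ge1$, and $P$ is positive definite.

Let $\theta(t)$ be a continuous polar angle of $z(t)$. Substituting $v=L^{-1}\dot z$ gives $2(\det L)z^\top v=\dot P+\epsilon\|z\|^2\dot\theta$. With $\vartheta(t)=\int_{\theta(0)}^{\theta(t)}d\phi/P(\cos\phi,\sin\phi)$, this becomes
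$$\frac d{dt}\big(Pe^{\epsilon\vartheta}\big)=-2(\det L)\,e^{\epsilon\vartheta}(1+\mathbf 1^\top s).$$
While $\|z\|<r_0$, the solution can cross the ray only with $\epsilon\dot\theta>0$. Hence $\epsilon(\theta(t)-\theta(0))\ge-2\pi$, and $e^{\epsilon\vartheta}\ge1/C$ with $C$ independent of the solution. Integration yields
$$P(z(t))+2\int_0^t(1+\mathbf 1^\top s)\,dt'\le C\,P(z(0)).$$
If $z(0)$ is small, then $\|z\|<r_0$ throughout, $T<\infty$, and $s$ is integrable. Since $\dot y=-y-s$, the component $y$ converges. A maximal solution with $T<\infty$ eventually leaves every compact subset of $\mathcal F$, so $z\to0$. ∎

**Remark 3.5** *(Scope).* Theorem 3.4 covers $k^*$, the minimum-norm controller, and all continuous formulas in radicals. The real exponential field is o-minimal [19]. So the theorem also covers every finite network with ReLU, tanh or SiLU activations, followed by the Euclidean projection onto $\{k:A+Bk\le0\}$. •

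## 4. A Universal Formula for Avoidable States

By Theorem 3.4, no definable formula solves Problem 1 when $N<m$. We therefore let a gain $K$ change infinitely often as the constraints approach infeasibility, which we measure by
$$\Phi(p)=1+\|k^*(p)\|^2+\sum_i\frac1{s_i^*(p)},$$
where $s^*$ is the slack of $k^*$. Fix the following objects, none of which depends on the task.

- **Gains.** Let $Q_1,Q_2,\dots$ be dense in $\mathcal Q$, with $\|Q_\ell\|\le\ell$. For instance, list the rational matrices in $\mathcal Q$ and insert copies of $I$ as needed.
- **Levels.** Let $R_1\ge1$ and $R_{j+1}=\exp(\exp(3R_j))$.
- **Blocks.** Let $j_1=1$ and $j_{q+1}=j_q+\lceil R_{j_q+1}\rceil$. Let $\ell(q)$ be one plus the exponent of $2$ in $q$, so that $\ell(q)$ takes every positive integer value infinitely often.
- **Schedule.** Let $K_0=0$ and $K_j=Q_{1+(j\bmod\ell(q))}$ for $j_q\le j<j_{q+1}$. Thus block $q$ cycles through the first $\ell(q)$ gains.

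Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put
$$K(r)=\sum_{j\ge1}\chi(r-R_j)(K_j-K_{j-1}).$$
Then $K(r)=K_j$ on $[R_j+1,R_{j+1}]$. Since $\|K_j\|\le j\le R_j$, we have $\|K(r)\|+\|K'(r)\|\le Cr$ for $r\ge1$. Writing $Y_K=Y_K^{\mathbf 1}$, define
$$k^\circ(p)=\frac{e^{-\Phi}k^*+Y_{K(\Phi)}}{w},\qquad w=e^{-\Phi}+\Delta_{K(\Phi)}.\tag{3}$$
This map is smooth on $\mathcal P$, and its slack is $(e^{-\Phi}s^*+\Delta_{K(\Phi)}\mathbf 1)/w>0$. So it is a universal formula. It equals $k^*$ where $\Phi\le R_1$, and hence on any prescribed compact subset of $\mathcal P$ if $R_1$ is large.

**Theorem 4.1** *(Avoidance).* For every task, the following holds for almost every $x_0\in\mathcal F$. If the solution from $x_0$ under $k^\circ$ loses feasibility, then its limit set $\Omega$ contains

1. a state that is not avoidable, or
2. a connected set of non-regular states with more than one point.

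In particular, this solution does not converge to an avoidable state in finite time, and $k^\circ$ solves Problem 1.

The proof uses four lemmas. Let $\rho(p)$ be the distance from $p$ to the complement of $\mathcal P$.

**Lemma 4.2** *(Growth).* On bounded subsets of $\mathcal P$, we have $\Phi\le C\rho^{-\nu}$ and $\rho^{-1}\le C\Phi^\nu$. Each derivative of $k^*$ and $\Phi$ is bounded there by $C\Phi^\nu$, with constants depending on its order. Extended by zero, $e^{-\Phi}$ and $e^{-\Phi}k^*$ are smooth, and all their derivatives vanish outside $\mathcal P$.

*Proof.* If $p_l\to p$ with $\Phi(p_l)$ bounded, a limit point of $k^*(p_l)$ has positive slack at $p$, so $p\in\mathcal P$. Thus the graph of $\Phi$ is a closed semialgebraic set, and so is the graph of $1/\rho$. A continuous semialgebraic function on a closed semialgebraic set is bounded by a polynomial [20, Proposition 2.6.2]. Applying this on the two graphs gives the bounds. They imply that every derivative of $e^{-\Phi}$ and $e^{-\Phi}k^*$ is locally $O(\rho^l)$ for every $l$, which gives the last claim. ∎

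Fix a task, and regard functions of $p$ as functions of $x$. In the time $d\tau=dt/w$, the closed loop follows the field $X=w(f+gk^\circ)$ on $\mathcal F$. Freezing the gain at $Q\in\mathcal Q$ gives
$$X_Q=(e^{-\Phi}+\Delta_Q)f+g\,(e^{-\Phi}k^*+Y_Q),$$
which is smooth on all of $\mathcal X$. Its coefficients are smooth functions of $p$ that vanish outside $\mathcal P$. With Lemma 4.2, this shows that on the feasible part of any compact subset of $\mathcal X$,
$$\|X_Q\|\le C_Q\,\rho,\qquad \|X\|+\|DX\|+\|\nabla\Phi\|\le C\Phi^\nu,\qquad w\ge e^{-\Phi}.\tag{4}$$

**Lemma 4.3** *(Expansion).* If $\bar x$ is avoidable, then $\operatorname{div}X_{Q_\ell}(\bar x)>0$ for some $\ell$.

*Proof.* By Lemmas 3.2 and 4.2 and by (2),
$$\operatorname{div}X_Q(\bar x)=-\gamma\operatorname{tr}(LM),\qquad L=(Z^\top Q^{-1}Z)^{-1},$$
with $\gamma>0$. Every $L$ with positive definite symmetric part arises in this way, from $Q=ZLZ^\top+I-ZZ^\top$. If $M\ne M^\top$, take $L=I+t(M-M^\top)$. Otherwise there is a $v$ with $v^\top Mv<0$, and we take $L=I+tvv^\top$. In both cases $\operatorname{tr}(LM)<0$ for large $t$. This is an open condition on $Q$, so some $Q_\ell$ satisfies it. ∎

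We now identify the exceptional initial conditions. Let $\phi_\tau$ be the flow of $X$, and let $\tau_j=e^{2R_j}$. For a compact $\mathcal D\subset\mathcal X$, let $E_j(\mathcal D)$ be the set of $x_0\in\mathcal F$ such that $\phi_{\tau_j}(x_0)$ exists, lies in $\mathcal D$, and
$$\int_0^{\tau_j}\operatorname{div}X(\phi_\tau(x_0))\,d\tau\ge j.$$
By Liouville's formula, the injective map $\phi_{\tau_j}$ has Jacobian at least $e^j$ on this set. Hence $\operatorname{vol}E_j(\mathcal D)\le e^{-j}\operatorname{vol}\mathcal D$. Call $x_0$ *typical* if, for every $\mathcal D$, it lies in only finitely many $E_j(\mathcal D)$. By the Borel–Cantelli lemma and a countable exhaustion of $\mathcal X$, almost every $x_0\in\mathcal F$ is typical.

In the next two lemmas, $x(\cdot)$ is a solution under $k^\circ$ that loses feasibility inside a compact set $\mathcal D$. Along it $\Phi\to\infty$. For large $j$ there is therefore a first time $t_j$ at which $\Phi=R_j$, and $t_j\uparrow T$.

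**Lemma 4.4** *(Crossing a level).* Suppose that $x(0)$ is typical, and fix $Q\in\mathcal Q$ and $\delta>0$. Only finitely many $j$ satisfy both $K_j=Q$ and $\operatorname{div}X_Q\ge\delta$ on $x([t_j,t_{j+1}])$.

*Proof.* Consider a large such $j$. From the last time before $t_{j+1}$ at which $\Phi=R_j+1$ until $t_{j+1}$, the solution follows $X_Q$. By (4), $\log\rho$ is then Lipschitz in $\tau$, with a constant independent of $j$. By Lemma 4.2, it drops by at least
$$\nu^{-1}e^{3R_j}-\nu\log(R_j+1)-C .$$
This passage therefore takes more than $\tau_j$ units of rescaled time. So the rescaled interval $[0,\tau_j]$ corresponds to times before $t_{j+1}$.

Split $[0,\tau_j]$ into two parts. The part where $\Phi\le R_j+1$ has length at most $Te^{R_j+1}$, and $|\operatorname{div}X|\le CR_j^\nu$ on it, both by (4). On the rest, $t\in[t_j,t_{j+1}]$ and $\operatorname{div}X=\operatorname{div}X_Q\ge\delta$. Thus, for large $j$,
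$$\int_0^{\tau_j}\operatorname{div}X\,d\tau\ge\delta e^{2R_j}-Te^{R_j+1}(\delta+CR_j^\nu)\ge j .$$
This means $x(0)\in E_j(\mathcal D)$, which happens only finitely often. ∎

The right gain depends on the state. A solution could conceivably race along the infeasible set and cross each level at a place where that level's gain is wrong. The next lemma rules this out near regular states, as long as the gains stay in a compact set.

**Lemma 4.5** *(No wandering).* Let $I_q\subset[0,T)$ be compact intervals with $\min I_q\to T$, on which $K(\Phi)$ stays in a fixed compact subset of $\mathcal Q$. If $\operatorname{dist}(\bar x,x(I_q))\to0$ for a regular state $\bar x$, then $\operatorname{diam}x(I_q)\to0$.

*Proof.* The function $b_i^\top u=\dot\varphi_i-\nabla\varphi_i^\top f$ is bounded above by the constraint, and its integrals over $[0,t]$ are bounded. Hence
$$\int_0^T(1+\|Bu\|)\,dt<\infty.\tag{5}$$

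Next we claim that on the intervals $I_q$,
$$\sigma(B)\|u\|\le C(1+\|Bu\|).\tag{6}$$
We may assume $\sigma=\sigma(B)>0$. By (3), $u=(1-\theta)k^*+\theta KB^\top\mu$, where $\theta\in[0,1]$ and $BKB^\top\mu=-(a+\mathbf 1)$. Since $K$ stays in a compact subset of $\mathcal Q$,
$$\|B^\top\mu\|^2\le C\mu^\top BKB^\top\mu\le C\|\mu\|\le C\|B^\top\mu\|/\sigma,$$
so $\sigma\|KB^\top\mu\|\le C$. Since $k^*\in\operatorname{range}B^\top$, we also have $(1-\theta)\sigma\|k^*\|\le(1-\theta)\|Bk^*\|\le\|Bu\|+C$. This proves (6).

By (2) and regularity, on a small closed ball $U$ around $\bar x$ we can define the smooth map
$$\pi(x)=x-gZ\,(Dz\,gZ)^{-1}z .$$
It satisfies $\|\pi(x)-x\|\le C\|z\|$ and $\|D\pi\,gZ\|\le C\|z\|$. Moreover $\|u-ZZ^\top u\|\le C\|Bu\|$, because $b_1,\dots,b_{N-1}$ are independent. For $t\in I_q$ with $x(t)\in U$, (2) and (6) now give
$$\Big\|\frac d{dt}\pi(x)\Big\|\le C\big(1+\|Bu\|+\|z\|\|u\|\big)\le C(1+\|Bu\|).$$
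Also $\sigma(B)\to0$ as $t\to T$, since $\Omega$ consists of infeasible states. Together with (2) and (5), this shows that the subarcs of $x(I_q)$ contained in $U$ have diameters tending uniformly to zero. As $x(I_q)$ comes arbitrarily close to $\bar x$, it cannot reach $\partial U$ for large $q$, and the claim follows. ∎

*Proof of Theorem 4.1.* Let $x_0$ be typical. Suppose that its solution loses feasibility and that neither alternative holds. By Lemma 4.3 and compactness, there is an $\ell$ such that, at each point of $\Omega$, one of $X_{Q_1},\dots,X_{Q_\ell}$ has positive divergence.

*Finding an uninterrupted cycle of gains.* Take a large $q$ with $\ell(q)=\ell$, and write $j=j_q$. Call a component of $\{t:\Phi>R_j+1\}$ an *excursion* if $\Phi$ reaches $R_j+2$ on it. By (4), $|\dot\Phi|\le e^{2R_j}$ wherever $\Phi\le R_j+2$. Each excursion therefore lasts at least $e^{-2R_j}$, and there are at most $Te^{2R_j}$ of them.

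Each of the times $t_{j+1}<\dots<t_{j_{q+1}}$ lies in an excursion, and their number is at least $R_{j+1}>\ell Te^{2R_j}$. So one excursion contains $\ell+1$ consecutive times $t_i,\dots,t_{i+\ell}$. On $I_q=[t_i,t_{i+\ell}]$ we have $R_j+1<\Phi\le R_{j_{q+1}}$. Hence $K(\Phi)$ stays in the convex hull of $Q_1,\dots,Q_\ell$ on $I_q$. Moreover, each of these $\ell$ gains occurs among $K_i,\dots,K_{i+\ell-1}$.

*Reaching a contradiction.* Along a subsequence of such $q$, the arcs $x(I_q)$ converge in the Hausdorff metric to a connected set $\Gamma\subset\Omega$. If $\Gamma$ contains a regular state, it is a single point by Lemma 4.5. Otherwise it is a single point because alternative 2 fails.

Choose $Q\in\{Q_1,\dots,Q_\ell\}$ with $\operatorname{div}X_Q=2\delta>0$ at this point. For all large $q$ in the subsequence, $\operatorname{div}X_Q\ge\delta$ on $x(I_q)$, and $I_q$ contains an interval $[t_{i'},t_{i'+1}]$ with $K_{i'}=Q$. This contradicts Lemma 4.4. ∎

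**Corollary 4.6** *(Safe convergence without compatibility).* Let the constraints be $\dot V+W<0$, with $V$ and $W$ positive definite, and $\dot h_i+\alpha(h_i)>0$ for $i<N$, with $\alpha$ smooth and $\alpha(0)=0$. Let $\mathcal C=\{x\in\mathcal X:h_i(x)\ge0\text{ for all }i\}$, and assume that $V$ has compact sublevel sets in $\mathcal C$. Suppose that every infeasible state in $\mathcal C\setminus\{0\}$ is avoidable and regular. Then almost every $x_0\in\mathcal C$ lies in $\mathcal F$, and its solution under $k^\circ$ stays in $\mathcal C$ and tends to the origin as $t\to T$.

*Proof.* At an avoidable state $M\ne0$, so $Dz\neq0$ and the nearby infeasible states lie in a hypersurface. Hence $\mathcal C\setminus\mathcal F$ is null.

For $x_0\in\mathcal C\cap\mathcal F$, the constraints keep the solution in $\mathcal C$ and make $V$ decrease. If $V$ had a positive limit, the solution would stay in a compact subset of $\mathcal C\setminus\{0\}$. There $W$ has a positive lower bound, so $T<\infty$. The solution would then lose feasibility with $\Omega$ consisting of avoidable regular states. Theorem 4.1 excludes this for almost every $x_0$. ∎

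**Remark 4.7** *(Sharpness).* Suppose that the columns of $g$ are independent and span an involutive distribution, so that $M$ is symmetric. At a regular state with $\lambda>0$ and $\lambda^\top a>0$, there is then an exact dichotomy. Either $M$ is positive definite and every controller fails from all nearby states, or almost no solution under $k^\circ$ converges in finite time to an infeasible state nearby. •

## 5. Examples

**Example 5.1** *(Single integrator among balls).* As in [1, Example 5.1], take $\dot x=u$ in $\mathbb R^m$, $V=\frac12\|x\|^2$, $W=0.1\|x\|^2$, $\alpha(r)=r$, and
$$h_i=8\big(1-r_i^2/d_i^2\big),\qquad d_i=\|x-c_i\|,\qquad i<N\le m,$$
on the complement of the centers. Assume that the centers $c_i$ are linearly independent and that $\|c_i\|>r_i$.

The normals are $b_i=-\mu_i(x-c_i)$, with $\mu_i=16r_i^2/d_i^4$, and $b_N=x$. Their span contains the centers, so every infeasible state is simple. At an infeasible $x\in\mathcal C\setminus\{0\}$, the numbers $\omega_i=\lambda_i\mu_i$, $i<N$, are not all zero. With $\kappa=\sum_i\omega_i-\lambda_N$, we find
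$$\kappa x=\sum_i\omega_ic_i,\qquad M=-\kappa I .$$
On $\mathcal C$ we have $h_i/\mu_i\ge\frac12(d_i^2-r_i^2)>\frac12\|x\|^2-x^\top c_i$. Therefore
$$0\le\lambda^\top a<(0.5\kappa-0.4\lambda_N)\|x\|^2 .$$
So $\kappa>0$ and $M$ is negative definite. By Corollary 4.6, $k^\circ$ steers almost every safe state safely to the origin, even if the balls overlap. •

**Example 5.2** *(Unicycle with altitude).* Consider
$$\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2,\qquad \dot x_4=u_3$$
on $\mathbb R^4$, with $V,W,\alpha$ as above and the floor $h=x_4+1$. The CLF normal is $(x_1\cos x_3+x_2\sin x_3,\,x_3,\,x_4)$ and the CBF normal is $(0,0,-1)$. The infeasible states form the two-dimensional set
$$x_1=x_3=0,\qquad x_4\ge0,\qquad 0.1(x_2^2+x_4^2)\ge x_4(x_4+1).$$
On it, up to positive factors,
$$\lambda=(1,x_4),\qquad M=\begin{pmatrix}1&x_2\\0&1\end{pmatrix}.$$
For $x_2\ne0$ and small $x_4>0$, case 1 of Proposition 3.3 applies. So $k^*$ loses feasibility away from the origin from an open set of initial conditions. However, the only infeasible state with $x_2=0$ is the origin, and all others are avoidable and regular. Under $k^\circ$, almost every safe initial condition therefore converges safely to the origin. •

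## 6. Conclusions, Limitations, and Future Work

A null set of infeasible states can capture an open set of solutions, and whether it does can depend on the formula. For $N\le m$, the formula (3) almost surely prevents finite-time convergence to avoidable states, using only the coefficients of the constraints. For $N<m$, no continuous definable formula does so.

The results have several limitations. Theorem 4.1 does not address finite escape from compact subsets of $\mathcal X$, states where the rank drops by two or more, or wandering along continua of non-regular states. Inputs are not bounded, and the origin in Corollary 4.6 may be reached in finite time with unbounded input. Finally, the levels $R_j$ grow far too fast for numerical use, so (3) shows what is achievable but is not a practical design. Slower schedules and larger rank drops remain open.
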